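\documentclass{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage[round,authoryear]{natbib}
\usepackage{hyperref}
\usepackage[a4paper, total={6in, 8in}]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cY}{\mathcal{Y}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\intr}{int}
\DeclareMathOperator{\corner}{corner}

\title{A Short Proof of the Hereditary Property\\ of Cutting Plane Procedures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent A cutting-plane procedure is \emph{hereditary} if it commutes with passing to a face. Cornu\'ejols and Patil proved that the closure under intersection cuts from any fixed family of convex sets is hereditary. They deduced the same for the split, lift-and-project, Lov\'asz--Schrijver, Sherali--Adams, and Lasserre closures. We prove their theorem by checking, on a single segment, that one set is convex. The proof needs no auxiliary lemma, no induction, and no decomposition of a point into a convex combination. We also replace their three separate treatments of the hierarchies by one short argument: a certificate that a point of a face survives the procedure is already a certificate for that face. Finally, we condense their criterion for corner cuts and answer one of their questions by showing that the closure under all corner cuts is not hereditary.
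\end{abstract}

\section{Introduction}\label{sec:intro}

Many arguments in cutting-plane theory proceed by induction on dimension, and so must compare the cuts for a set with the cuts for its faces. A \emph{face} of a convex set $K \subseteq \R^n$ is a convex set $F \subseteq K$ such that, whenever a point of $F$ lies strictly between two points $u,v$ of $K$, both $u$ and $v$ belong to $F$. It need not be cut out by a supporting hyperplane. Following \citet{CP}, we say that a procedure $K \mapsto K'$ has the \emph{hereditary property} if
\[
F' = K' \cap F \qquad \text{for every face } F \text{ of } K.
\]
Our purpose is to derive their positive results on this property as directly as possible from the definition of a face.

\subsection{Literature Review}

For the Chv\'atal closure, the property goes back to \citet{Schrijver} and was extended to compact convex sets by \citet{DDV}. The central result of \citet[Theorem~1]{CP} establishes it for $\cL$-closures, the form that \citet{Averkov} gave to the intersection cuts of \citet{Balas}.

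Their proof writes a point of the face as a finite convex combination, and shows by induction on the number of terms that every term lies in the face. The theorem can also be deduced from the description of the faces of a convex hull in \citet[Theorem~18.3]{Rockafellar}, whose proof starts from the same representation. We use neither result. Our starting point is the standard fact that deleting a face leaves a convex set (see, e.g., \citealp[Proposition~1]{Gorokhovik}). For one-point faces, this gives the folklore proof that the extreme points of $\conv(X)$ belong to $X$, and we adapt that device to arbitrary faces.

For the Lov\'asz--Schrijver operator, the property is known for faces of polytopes \citep{CookDash,Dash}. \citet[Lemma~3.2]{GT} prove it for faces of the unit cube by observing that the same matrix certifies a point before and after the restriction. This observation also ends the proof of Corollary~4 in \citet{CP}, and it is the idea behind our Theorem~\ref{thm:lifted}. What we add is that it works for any cone of multipliers with an order unit, and that it then proves the whole statement by itself. That the constant $1$ is an order unit for sums of squares on the Boolean cube is known; see \citet{AH}, where it is used to prove duality theorems.

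\subsection{Our Contributions and Outline}

Section~\ref{sec:L} proves the main theorem of \citet{CP} at full strength, for arbitrary convex sets, faces, and families. The earlier proof is already short. The gain is that its lemma, its induction, and its use of finite convex combinations all disappear. The split and lift-and-project closures are special cases.

Section~\ref{sec:lifted} contains the larger saving. \citet{CP} reach the Lov\'asz--Schrijver, Sherali--Adams, and Lasserre procedures by expressing each as an $\cL$-closure in a lifted space, showing that faces lift to faces, and projecting. This takes nine lemmas, two of them quoted from earlier work, and a separate final argument for each procedure. We use one short theorem and one algebraic identity per procedure. The same argument extends the last two results from polyhedra to general convex sets.

Section~\ref{sec:corner} treats their criterion for corner cuts and its application to Dantzig cuts. There we only condense their arguments and claim no new idea. We then settle their closing question with a counterexample. The proofs of Sections~\ref{sec:L} and~\ref{sec:lifted} invoke no external result, and Section~\ref{sec:corner} uses only basic linear programming.

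\subsection{Notation}

The set $I \subseteq \{1,\ldots,n\}$ indexes the integer variables. For $X \subseteq \R^n$, we write $\intr(X)$ for its interior and $\conv(X)$ for the smallest convex set containing it. The coordinates of $\R^{n+1}$ are numbered from $0$, and $e^j$ is the $j$-th unit vector.

\section{The Hereditary Property for \texorpdfstring{$\cL$}{L}-Closures}\label{sec:L}

\subsection{The \texorpdfstring{$\cL$}{L}-Closure and Its Faces}

For a convex set $K \subseteq \R^n$ and a family $\cL$ of subsets of $\R^n$, let
\[
R_L(K) := \conv(K \setminus \intr(L)) \quad (L \in \cL), \qquad R_\cL(K) := \bigcap_{L \in \cL} R_L(K),
\]
where an empty intersection is read as $K$. The set $R_\cL(K)$ is the \emph{$\cL$-closure} of $K$. In \citet{CP} the members of $\cL$ are convex and full-dimensional, but neither their proof nor ours needs this.

\begin{theorem}[{\citealp[Theorem~1]{CP}}]\label{thm:L}
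Every face $F$ of a convex set $K \subseteq \R^n$ satisfies $R_\cL(F) = R_\cL(K) \cap F$, whatever the family $\cL$.
\end{theorem}

\begin{proof}
Fix $L \in \cL$. Inside $K$, replace $F$ by its subset $R_L(F)$:
\[
W := (K \setminus F) \cup R_L(F).
\]
This set is convex. Indeed, let $z$ lie strictly between $u,v \in W$. If $z \notin F$, then $z \in K \setminus F$. If $z \in F$, then $u,v \in W \cap F = R_L(F)$ because $F$ is a face, so $z \in R_L(F)$.

Since $W$ contains $K \setminus \intr(L)$, it follows that $R_L(F) \subseteq R_L(K) \subseteq W$. Intersecting with $F$ gives $R_L(K) \cap F = R_L(F)$. Now intersect over $L \in \cL$.
\end{proof}

\subsection{Split and Lift-and-Project Closures}

The \emph{split closure} \citep{CKS} is the intersection of the sets
\[
\conv\{x \in K : \pi x \le \pi_0 \text{ or } \pi x \ge \pi_0+1\}
\]
over all $\pi_0 \in \Z$ and all nonzero $\pi \in \Z^n$ supported on $I$. When $0 \le x_i \le 1$ holds on $K$ for all $i \in I$, the \emph{lift-and-project closure} \citep{BCC} is the intersection of the sets $\conv\{x \in K : x_i \in \{0,1\}\}$ over $i \in I$.

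\begin{corollary}[Split and lift-and-project closures]
Both closures, and all their iterates, have the hereditary property.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:L} to the strips $\{x : \pi_0 \le \pi x \le \pi_0+1\}$ and to the strips $\{x : 0 \le x_i \le 1\}$, respectively. In either case $K'$ is a convex subset of $K$. Hence $F' = K' \cap F$ is a face of $K'$, and the identity can be applied again.
\end{proof}

\section{The Hereditary Property of Lifted Procedures via Order Units}\label{sec:lifted}

In this section $I \neq \emptyset$, and all sets satisfy $0 \le x_i \le 1$ for $i \in I$. A polyhedron $P$ comes with a description $g_\ell(x) := b_\ell - a^\ell x \ge 0$, $\ell = 1,\ldots,m$, which includes these bounds, as in \citet{CP}. A face of $P$ is described by appending finitely many inequalities to this system, in any way.

\subsection{Certificates}

A lifted procedure sees the underlying convex set $K$, or polyhedron $P$, only through one of the convex cones
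\[
\tilde K := \{\lambda (1,x) : \lambda \ge 0,\ x \in K\}, \qquad
\hat P := \{(x_0,x) : b_\ell x_0 - a^\ell x \ge 0,\ \ell = 1,\ldots,m\}.
\]
The cone $\hat P$ is closed and contains $\tilde P$. The bounds force $x_0 \ge 0$ on $\hat P$, and the points of $\hat P$ with $x_0 > 0$ lie in $\tilde P$. The two cones differ when $P$ is unbounded, so we treat both.

Let $Q$ be a convex cone in a real vector space $V$. We call $q_0 \in Q$ an \emph{order unit} if, for every $q \in Q$, there is a scalar $c$ with $cq_0 - q \in Q$. The condition on $q$ is preserved by nonnegative combinations, so it is enough to check it on generators of $Q$. Given any set $\cY$ of linear maps $V \to \R^{n+1}$, define for each cone $H \subseteq \R^{n+1}$
\[
\Phi(H) := \{x \in \R^n : Yq_0 = (1,x) \text{ and } YQ \subseteq H \text{ for some } Y \in \cY\}.
\]
We call such a map $Y$ a \emph{certificate} for $x$. This format is modeled on that of \citet{LS}.

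\begin{theorem}\label{thm:lifted}
Suppose that $q_0$ is an order unit of $Q$. Then
\begin{enumerate}
\item[(a)] $\Phi(\tilde F) = \Phi(\tilde K) \cap F$ for every face $F$ of a convex set $K$;
\item[(b)] $\Phi(\hat F) = \Phi(\hat P) \cap F$ for every face $F$ of a polyhedron $P$.
\end{enumerate}
\end{theorem}

\begin{proof}
A certificate for $x$ with respect to the cone of $F$ is also one for the larger cone, and it forces $x \in F$ because $q_0 \in Q$. Conversely, let $Y$ be a certificate for a point $x \in F$ with respect to the larger cone. Given $q \in Q$, choose $c$ with $cq_0 - q \in Q$. The vectors $u := Yq$ and $v := Y(cq_0 - q)$ lie in the larger cone, and
\[
u + v = c\,(1,x).
\]
It suffices to show that $u$ lies in the cone of $F$.

(a) If $u$ or $v$ is zero, then $u$ is a nonnegative multiple of $(1,x)$. Otherwise $u = \alpha(1,u')$ and $v = \beta(1,v')$ with $\alpha,\beta > 0$ and $u',v' \in K$. Then $x = (\alpha u' + \beta v')/(\alpha+\beta)$, so $u' \in F$. In both cases $u \in \tilde F$.

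(b) For $\varepsilon > 0$, the vectors $u + \varepsilon(1,x)$ and $v + \varepsilon(1,x)$ lie in $\tilde P$ and sum to a multiple of $(1,x)$. As in (a), we get $u + \varepsilon(1,x) \in \tilde F \subseteq \hat F$. Letting $\varepsilon \to 0$ gives $u \in \hat F$.
\end{proof}

The certificate is never modified. Any further conditions on it, such as symmetry, diagonal equations, or positive semidefiniteness, can therefore be placed in $\cY$ and need no analysis. For each procedure, we only have to exhibit an order unit.

\subsection{The Lov\'asz--Schrijver Procedure}

The relaxation $N_+(K)$ of \citet{LS} consists of the points $x$ for which some symmetric positive semidefinite matrix $Y$ of order $n+1$ satisfies $Ye^0 = (1,x)$ and
\[
Y_{ii} = Y_{0i}, \qquad Ye^i \in \tilde K, \qquad Y(e^0 - e^i) \in \tilde K \qquad (i \in I).
\]

\begin{corollary}[Lov\'asz--Schrijver procedure]
If $F$ is a face of a convex set $K$, then $N_+^t(F) = N_+^t(K) \cap F$ for all $t \ge 1$.
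\end{corollary}

\begin{proof}
Let $Q$ be generated by $e^i$ and $e^0 - e^i$ for $i \in I$. Since $e^i + (e^0 - e^i) = e^0$, the vector $e^0$ is an order unit. Let $\cY$ consist of the symmetric positive semidefinite matrices with $Y_{ii} = Y_{0i}$ for $i \in I$. Then $N_+(K) = \Phi(\tilde K)$, and Theorem~\ref{thm:lifted}(a) gives the case $t = 1$. The identity iterates as before, since $N_+(K)$ is a convex subset of $K$.
\end{proof}

\subsection{The Sherali--Adams and Lasserre Hierarchies}

Let $V$ be the algebra of real polynomials in $X_1,\ldots,X_n$ modulo the relations $X_i^2 = X_i$, $i \in I$. Linearization assigns a value to each reduced monomial, so a lifted vector is a linear functional $y$ on $V$ with $y(1) = 1$. Monomials that occur in no constraint may be given any value. Both hierarchies consist of the projections $(y(X_1),\ldots,y(X_n))$ of functionals satisfying
\begin{equation}\label{eq:products}
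y(q\,g_\ell) \ge 0 \qquad \text{for all } q \in Q \text{ and } \ell = 1,\ldots,m.
\end{equation}
\begin{itemize}
\item For the level-$t$ relaxation $SA_t(P)$ of \citet{SA}, where $1 \le t \le |I|$ and continuous variables are allowed, $Q$ is generated by the products
\[
q_{J,T} := \prod_{i \in J} X_i \prod_{i \in T \setminus J} (1 - X_i), \qquad J \subseteq T \subseteq I,\ |T| = t.
\]
\item For the level-$t$ relaxation $La_t(P)$ of \citet{Lasserre}, where $I = \{1,\ldots,n\}$, the cone $Q$ is generated by the squares $p^2$ with $\deg p \le t$. One also requires $y(p^2) \ge 0$ whenever $\deg p \le t+1$.
\end{itemize}
These are the relaxations considered by \citet{CP}. In particular, the matrices $M_t(g_\ell * y)$ and $M_{t+1}(y)$, which they require to be positive semidefinite following \citet{Laurent}, represent the quadratic forms $p \mapsto y(p^2 g_\ell)$ and $p \mapsto y(p^2)$ in the monomial basis.

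\begin{corollary}[Sherali--Adams and Lasserre hierarchies]
If $F$ is a face of $P$, then at every level $t$,
\[
SA_t(F) = SA_t(P) \cap F \qquad \text{and} \qquad La_t(F) = La_t(P) \cap F.
\]
\end{corollary}

\begin{proof}
Associate with $y$ the linear map $Yq := (y(q), y(qX_1), \ldots, y(qX_n))$. Then \eqref{eq:products} says exactly that $YQ \subseteq \hat P$. The remaining conditions on $y$ do not involve $P$, and we let them define $\cY$. Each relaxation is thus $\Phi(\hat P)$ with $q_0 = 1$. By Theorem~\ref{thm:lifted}(b), it remains to check that $1$ is an order unit.

For Sherali--Adams, expanding $\prod_{i \in T}(X_i + (1 - X_i))$ gives $\sum_{J \subseteq T} q_{J,T} = 1$. Hence $1$ and each $1 - q_{J,T}$ belong to $Q$.

For Lasserre, $1 = 1^2 \in Q$. Given $p$ of degree at most $t$, expand it in the variables $1 - 2X_i$ as a sum of terms $z_1 + \cdots + z_r$, each of degree at most $t$. Since $(1 - 2X_i)^2 = 1$, each $z_k^2$ is a constant. With $c := r \sum_k z_k^2$, we obtain
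\[
c - p^2 = \sum_{j<k} (z_j - z_k)^2 \in Q. \qedhere
\]
\end{proof}

For a nonempty polytope $P$ we have $\hat P = \tilde P$. Taking $\Phi(\tilde K)$ as the definition therefore extends both hierarchies from polytopes to convex sets. By Theorem~\ref{thm:lifted}(a), these extensions are hereditary for all faces, exposed or not.

\section{The Hereditary Property and Corner Cuts}\label{sec:corner}

Let $P = \{x \in \R^n_+ : Ax = b\}$, with rational data and $A$ of full row rank. A set $N \subseteq \{1,\ldots,n\}$ is a \emph{cobasis}, that is, the complement of a basis, if the equations $Ax = b$, $x_N = 0$ form a square nonsingular system. It is \emph{fractional} if the solution $x^N$ of this system is not integral. Its corner polyhedron \citep{Gomory} is
\[
\corner(N) := \conv\{x \in \Z^n : Ax = b,\ x_N \ge 0\}.
\]
We write a nonempty face as $F = \{x \in \R^n_+ : A_F x = b_F\}$, where the system consists of $Ax = b$ and $x_D = 0$, and $D$ is chosen so that $A_F$ has full row rank. By definition, if $T$ is a cobasis of $A_F$, then $T \cup D$ is a cobasis of $A$ with the same solution.

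\subsection{Compatible Families and the Dantzig Closure}

A \emph{family of corner cuts} assigns to each fractional cobasis $N$ of $A$ a set $\Gamma(N)$ of vectors $\gamma \in \R^n_+$, supported on $N$, such that $\gamma x \ge 1$ on $\corner(N)$. It likewise assigns sets $\Gamma_F(T)$ to the fractional cobases $T$ of $A_F$. Let $P^\Gamma$ and $F^\Gamma$ be the subsets of $P$ and $F$ satisfying their respective cuts. The two conditions of \citet{CP} read as follows, with $N$ and $T$ ranging over fractional cobases of $A$ and $A_F$.
\begin{itemize}
\item \emph{Lifting.} For each $T$ and $\gamma \in \Gamma_F(T)$, some $\gamma' \in \Gamma(T \cup D)$ has $\gamma'_T \le \gamma_T$.
\item \emph{Restriction.} For each $N$ and each $\gamma \in \Gamma(N)$ whose cut is not valid for $F$, there are $T \subseteq N$ and $\gamma' \in \Gamma_F(T)$ with $\gamma'_T \le \gamma_T$.
\end{itemize}

\begin{theorem}[{\citealp[Theorem~2]{CP}}]\label{thm:corner}
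Lifting implies $P^\Gamma \cap F \subseteq F^\Gamma$, and restriction implies $F^\Gamma \subseteq P^\Gamma \cap F$.
\end{theorem}

\begin{proof}
In either condition, every $x \in F$ satisfies $\gamma' x = \gamma'_T x_T \le \gamma x$. A point of $F$ cut off by $\gamma$ is therefore cut off by $\gamma'$, which gives the corresponding inclusion.
\end{proof}

\begin{corollary}[Dantzig closure]
The closure under the cuts $\sum_{j \in N} x_j \ge 1$ of \citet{Dantzig}, taken over all fractional cobases $N$, has the hereditary property.
\end{corollary}

\begin{proof}
Lifting holds because $T \cup D$ is fractional whenever $T$ is. For restriction, suppose that the cut from $N$ is not valid for $F$, and consider
\[
\min\Bigl\{\sum_{j \in N} x_j : A_F x = b_F,\ x_N \ge 0\Bigr\}.
\]
This program has value in $[0,1)$ and its constraints have rank $n$, so it has an optimal vertex $z$. Extending the rows of $A_F$ to $n$ independent constraints tight at $z$ shows that $z$ is the solution of a cobasis $T \subseteq N$ of $A_F$. If $z$ were integral, then $z_N = 0$ and so $z = x^N$, a contradiction. Hence $T$ is fractional, and Theorem~\ref{thm:corner} applies.
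\end{proof}

\subsection{A Counterexample for the Closure under All Corner Cuts}

\citet[Section~6]{CP} ask whether the closure $C(P) := P \cap \bigcap_N \corner(N)$, taken over all cobases, is hereditary. It is not. The face in our example is the edge formulation of a stable set problem, whose corner relaxations were analyzed by \citet{CMN}.

\begin{example}
Let $P$ consist of the vectors $(x,s,w) \in \R^4_+ \times \R^6_+ \times \R^6_+$ with
\[
x_i + x_j + s_{ij} + 2w_{ij} = 1 \qquad (1 \le i < j \le 4),
\]
and let $F$ be its face $w = 0$. Then $C(F) \neq C(P) \cap F$.
\end{example}

Let $z \in F$ be the point with all $x_i$ and all $s_{ij}$ equal to $1/3$. A cobasis of $A_F$ has four elements, so it omits one of the six variables $s_{ij}$, say $s_{12}$. The three integer solutions of the equations of $F$ with $x = e^1 + e^2$, $x = e^3$, and $x = e^4$ are nonnegative in every coordinate except possibly $s_{12}$. They lie in the corner polyhedron of this cobasis, and their average is $z$. Thus $z \in C(F)$.

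Now let $N$ be the cobasis of $A$ formed by all the variables $x$ and $s$. An integer solution with $x,s \ge 0$ has $w \le 0$. Put $\tau := -\sum_{i<j} w_{ij}$. If $\tau = 0$, then $x_i + x_j \le 1$ for all pairs, so $\sum_i x_i \le 1$. If $\tau \ge 1$, the equations for the pairs $12$ and $34$ give $\sum_i x_i \le 2 + 2\tau \le 1 + 3\tau$. Hence
\[
\sum_i x_i + 3\sum_{i<j} w_{ij} \le 1
\]
is valid for $\corner(N)$. Its left-hand side equals $4/3$ at $z$, so $z \notin C(P)$. The basic solution of $N$ is feasible, so the property also fails when only feasible bases are used.

\section{Concluding Remarks}

The hereditary property of $\cL$-closures comes from one fact: a convex set stays convex when a face is replaced by a convex subset of that face. For the lifted procedures, no representation by intersection cuts is needed, because each multiplier can be completed to a multiple of the order unit. The representations found by \citet{CP} remain of independent interest, and we have not reproved them or revisited their four counterexamples. For corner cuts, the property does not follow from the strength of the family. It holds for the Dantzig cuts from all bases, but fails when all valid inequalities for the same corner polyhedra are allowed.

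\begin{thebibliography}{99}

\bibitem[Atserias and Hakoniemi(2018)]{AH}
A.~Atserias and T.~Hakoniemi. Size-degree trade-offs for Sums-of-Squares and Positivstellensatz proofs. arXiv:1811.01351, 2018.

\bibitem[Averkov(2012)]{Averkov}
G.~Averkov. On finitely generated closures in the theory of cutting planes. \emph{Discrete Optimization}, 9:209--215, 2012.

\bibitem[Balas(1971)]{Balas}
E.~Balas. Intersection cuts---a new type of cutting planes for integer programming. \emph{Operations Research}, 19:19--39, 1971.

\bibitem[Balas et~al.(1993)]{BCC}
E.~Balas, S.~Ceria, and G.~Cornu\'ejols. A lift-and-project cutting plane algorithm for mixed 0--1 programs. \emph{Mathematical Programming}, 58:295--324, 1993.

\bibitem[Cook and Dash(2001)]{CookDash}
W.~Cook and S.~Dash. On the matrix-cut rank of polyhedra. \emph{Mathematics of Operations Research}, 26:19--30, 2001.

\bibitem[Cook et~al.(1990)]{CKS}
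W.~Cook, R.~Kannan, and A.~Schrijver. Chv\'atal closures for mixed integer programming problems. \emph{Mathematical Programming}, 47:155--174, 1990.

\bibitem[Cornu\'ejols et~al.(2012)]{CMN}
G.~Cornu\'ejols, C.~Michini, and G.~Nannicini. How tight is the corner relaxation? Insights gained from the stable set problem. \emph{Discrete Optimization}, 9:109--121, 2012.

\bibitem[Cornu\'ejols and Patil(2026)]{CP}
G.~Cornu\'ejols and V.~Patil. A hereditary property of cutting plane procedures. arXiv:2609.02038, 2026.

\bibitem[Dadush et~al.(2014)]{DDV}
D.~Dadush, S.~S. Dey, and J.~P. Vielma. On the Chv\'atal--Gomory closure of a compact convex set. \emph{Mathematical Programming}, 145:327--348, 2014.

\bibitem[Dantzig(1959)]{Dantzig}
G.~B. Dantzig. Note on solving linear programs in integers. \emph{Naval Research Logistics Quarterly}, 6:75--76, 1959.

\bibitem[Dash(2001)]{Dash}
S.~Dash. \emph{On the Matrix Cuts of Lov\'asz and Schrijver and Their Use in Integer Programming}. PhD thesis, Rice University, 2001.

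\bibitem[Goemans and Tun\c{c}el(2001)]{GT}
M.~X. Goemans and L.~Tun\c{c}el. When does the positive semidefiniteness constraint help in lifting procedures? \emph{Mathematics of Operations Research}, 26:796--815, 2001. Numbering as in arXiv:math/0006036.

\bibitem[Gomory(1969)]{Gomory}
R.~E. Gomory. Some polyhedra related to combinatorial problems. \emph{Linear Algebra and Its Applications}, 2:451--558, 1969.

\bibitem[Gorokhovik(2025)]{Gorokhovik}
V.~V. Gorokhovik. Characterizations of faces of convex sets in infinite-dimensional vector spaces. arXiv:2506.08742, 2025.

\bibitem[Lasserre(2001)]{Lasserre}
J.~B. Lasserre. An explicit exact SDP relaxation for nonlinear 0--1 programs. In \emph{IPCO 2001}, pages 293--303. Springer, 2001.

\bibitem[Laurent(2003)]{Laurent}
M.~Laurent. A comparison of the Sherali--Adams, Lov\'asz--Schrijver, and Lasserre relaxations for 0--1 programming. \emph{Mathematics of Operations Research}, 28:470--496, 2003.

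\bibitem[Lov\'asz and Schrijver(1991)]{LS}
L.~Lov\'asz and A.~Schrijver. Cones of matrices and set-functions and 0--1 optimization. \emph{SIAM Journal on Optimization}, 1:166--190, 1991.

\bibitem[Rockafellar(1970)]{Rockafellar}
R.~T. Rockafellar. \emph{Convex Analysis}. Princeton University Press, 1970.

\bibitem[Schrijver(1980)]{Schrijver}
A.~Schrijver. On cutting planes. \emph{Annals of Discrete Mathematics}, 9:291--296, 1980.

\bibitem[Sherali and Adams(1990)]{SA}
H.~D. Sherali and W.~P. Adams. A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. \emph{SIAM Journal on Discrete Mathematics}, 3:411--430, 1990.

\end{thebibliography}

\end{document}
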